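# The Smallest Consistent Penalty for Score-based Causal Learning in Additive Noise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph of an identifiable additive noise model can be estimated by maximizing a nonparametric likelihood and charging a penalty $a_n$ per edge. For $d$ variables whose log-densities have $s>d$ derivatives in a weighted Sobolev space, Nowzohour and Bühlmann proved consistency with $a_n=1/\log n$, and with $a_n\asymp n^{-s/(2s+d)}$ under an extra tail condition. We determine how far the penalty can be lowered. Under their assumptions, $a_n=n^{-\tau}$ with $\tau>0$ is always consistent if and only if $\tau\le s/(s+d-1)$ when $d\ge3$, and if and only if $\tau\le1-1/s$ when $d=2$. In particular $n^{-1/2}$ is always valid, and it is the smallest power of $n$ that is valid in every dimension. More generally, we find the critical exponent as a function of the dimension, the Sobolev parameters and the number of finite moments. The lower bound comes from explicit models in which the estimator adds spurious edges. The matching upper bound rests on showing that the tails of a smooth additive noise model are essentially one-dimensional.

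## 1 Introduction

Observational data usually determine a causal graph only up to Markov equivalence. Additive noise models are an important exception. If each variable is a function of its parents plus independent noise, the graph is identifiable outside special cases (Shimizu et al., 2006; Hoyer et al., 2009; Peters et al., 2014).

Nowzohour and Bühlmann (2016), henceforth NB, estimate the graph by penalized maximum likelihood, treating both the edge functions and the noise densities nonparametrically. A penalty is needed because every supergraph of the true graph also contains the true distribution. It should be small, since a real edge is kept only if it improves the average log-likelihood by more than the penalty. NB prove consistency for $1/\log n$, and remark that a multiple of $n^{-s/(2s+d)}$ suffices if the log-densities are sub-exponential. Their simulations use $n^{-1/2}$, which is smaller than both.

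We find the exponent at which the estimator breaks down. A superfluous edge can overfit in two places. In the centre of the distribution it gains $n^{-2s/(2s+d-1)}$, as a regression on $d-1$ covariates would. In the tails, the Sobolev weight lets the edge function become rough enough to follow single observations, and this gain can be larger by a power of $n$. We construct models for both effects and prove that, up to logarithms, nothing worse can happen.

Other consistency results for additive noise models address different settings. Kpotufe et al. (2014) treat entropy scores for two variables, without rates. Bühlmann et al. (2014) use Gaussian likelihoods and additive edge functions, and Schultheiss and Bühlmann (2023) show that Gaussian scores can fail for other noise. Jakobsen et al. (2022) compare trees, which all have the same number of edges. Minimal penalties are known for Gaussian model selection (Birgé and Massart, 2007) and for order estimation (Gassiat and van Handel, 2013). We know of no earlier lower bound for the NB penalty.

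The central term is a familiar nonparametric rate; see Wong and Shen (1995), and Fan et al. (2001) for likelihood ratios over Sobolev balls. The competition between smoothness and moments also appears in the entropy bounds of Nickl and Pötscher (2007), on which NB rely. Those bounds treat a model class as an arbitrary subset of a Sobolev ball on $\mathbb R^d$. To reach the exact exponent we must replace the dimension $d$ by $d-1$, and the volume $R^d$ of a ball of radius $R$ by roughly $R$. We do this without any separate smoothness assumption on the edge functions.

Section 2 recalls the estimator and Section 3 states the results. Section 4 gives the examples behind the lower bound. All proofs are in the appendix.

## 2 The Method

### 2.1 Notation and Definitions

Let $d\ge2$ and $k=d-1$. For $x\in\mathbb R^d$, let $x_{-i}\in\mathbb R^k$ be $x$ without its $i$th coordinate. A *model class* consists of a set $\mathcal F$ of continuous functions on $\mathbb R^k$ and a set $\mathcal P^\epsilon$ of densities on $\mathbb R$. A directed acyclic graph (DAG) $D$ induces the class
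$$
\mathcal P_D=\Big\{\prod_{i=1}^d q_i\big(x_i-f_i(x_{-i})\big):\ q_i\in\mathcal P^\epsilon,\ f_i\in\mathcal F\text{ depends only on the parents of }i\text{ in }D\Big\}.
$$
As in NB, all nodes share $\mathcal F$ and $\mathcal P^\epsilon$. We fix two conventions. The zero function, which is used at root nodes, belongs to $\mathcal F$. Noise densities are continuous and strictly positive. (NB's variance condition below requires a common support within each class, and we take it to be $\mathbb R^d$.)

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and
$$
\|L\|_{s,r,b}=\sum_{|\alpha|\le s}\big\|\langle\cdot\rangle^{-b}\,\partial^\alpha L\big\|_{L^r(\mathbb R^d)} .
$$
By the Leibniz rule this is equivalent to NB's weighted Sobolev norm with $\beta=-b$.

### 2.2 Penalized maximum likelihood estimation

We observe $n$ independent copies of $X$, which has density $p^0$ and graph $D_0$. Expectations and sample means are denoted by $P$ and $P_n$. The estimator $\hat D_n$ maximizes, over all DAGs,
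$$
S_n(D)=\sup_{p\in\mathcal P_D}P_n\log p-\#(\text{edges of }D)\cdot a_n .
$$
It is *consistent* if $\mathbb P(\hat D_n=D_0)\to1$. The quantity to be understood is
$$
G_n(D)=\sup_{p\in\mathcal P_D}P_n\log\frac{p}{p^0}.
$$
For $D\supseteq D_0$ it is nonnegative and measures pure overfitting.

## 3 Theoretical Results

We work under the following assumptions.

**(B1) Identifiability.** We have $p^0\in\mathcal P_{D_0}$, and $p^0\in\mathcal P_D$ only if $D\supseteq D_0$.

**(B2) Smoothness.** For an integer $s>d$ and some $1\le r<\infty$ and $b>0$, the norm $\|\log p\|_{s,r,b}$ is bounded uniformly over all $D$ and $p\in\mathcal P_D$.

**(B3) Moments.** $\mathbb E\langle X\rangle^m<\infty$ for some $m>b$.

**(B4) Closedness.** If $p_j\in\mathcal P_D$ and $D_{\rm KL}(p\,\|\,p_j)\to0$, then $p\in\mathcal P_D$.

Assumption (B2) forces $b>d/r$, because $|\log p|\ge1$ outside a set of finite measure.

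NB make six assumptions, (A1)–(A6). Their (A1) and (A2) are identifiability and causal minimality, from which they derive (B1). Their (A3) and (A6) are (B2) and (B4). The remaining two are required for every $D$:

**(A4)** For some $\gamma>s-d/r$, all $p\in\mathcal P_D$ satisfy $\|p\,\langle\cdot\rangle^{\gamma+b}\|_{L^r}<\infty$.

**(A5)** Under each density in $\mathcal P_D$, the variances of $\log p(X)$, $p\in\mathcal P_D$, are bounded.

We will see that (A4) implies (B3), and that (A5) is not needed. Define
$$
\theta=1+\frac{d-1}{s}\Big(b-\frac1r\Big),\qquad
\kappa=\min\Big\{\frac{2s}{2s+d-1},\ \frac{m}{m+\theta}\Big\}. \tag{1}
$$

**Theorem 1 (lower bound).** *Fix $d\ge2$, an integer $s>d$, and $r\ge1$, $b>d/r$, $m>b$. Let $D_0$ be any DAG in which no node has $d-1$ parents. For every $\tau>\kappa$ there are a model class and a density $p^0$ with graph $D_0$, satisfying (B1)–(B4), with the following property. With probability tending to one, for every penalty $0\le a_n\le n^{-\tau}$, the graph $\hat D_n$ has a node with $d-1$ parents.*

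*If $\kappa=2s/(2s+d-1)$, the same holds for $a_n\le cn^{-\kappa}$ with some $c>0$. The examples satisfy (A1), (A2) and (A5), and their log-densities are uniformly sub-exponential. They satisfy (A4) whenever $m\ge b+s-1-(d-1)/r$.*

**Theorem 2 (upper bound).** *Assume (B1)–(B4). For every $D\supseteq D_0$,*
$$
G_n(D)=O_P\big(n^{-\kappa}\log^{d+2}n\big).
$$
*The estimator is consistent whenever $a_n\to0$ and $a_nn^{\kappa}/\log^{d+2}n\to\infty$.*

Thus $\kappa$ is the critical exponent for every admissible $(d,s,r,b,m)$. The tails determine it exactly when $m<2\{b-1/r+s/(d-1)\}$.

The second term in (1) can be read as follows. The box $[R,2R]\times[0,1]^{k-1}$ may contain about $nR^{-m}$ observations of the parents. Assumption (B2) allows an edge function to have about $R^\theta$ bumps of unit height in this box. The two numbers agree at $R=n^{1/(m+\theta)}$, where a fraction $n^{-m/(m+\theta)}$ of the sample can be fitted point by point. The content of Theorem 2 is that no other arrangement of the tails does better, and neither does fitting the noise density jointly with the edge function.

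Taking the worst case over the parameters that NB leave free gives the optimal form of their theorem.

**Corollary 3.** *Fix $s>d\ge2$, and let $a_n=n^{-\tau}$ with $\tau>0$. The estimator is consistent for every model satisfying (A1)–(A6) with smoothness $s$ if and only if*
$$
\tau\le\kappa^*(s,d)=\begin{cases}1-1/s,&d=2,\\ s/(s+d-1),&d\ge3.\end{cases}
$$
*It is consistent for all such models, whatever $s$ and $d$, if and only if $\tau\le1/2$.*

**Remark 1.** Adding NB's sub-exponential condition does not change $\kappa^*$, since our examples satisfy it. NB's proof uses (A4) with the $L^1$ norm in place of the $L^r$ norm. With that reading, $\tau\le\kappa^*$ is still sufficient, and it is still necessary for $d\ge3$.

**Remark 2.** The BIC-type penalty $(\log n)/n$ fails for some model at every choice of the parameters, however large $s$ and $m$ are.

## 4 Examples

### 4.1 Overfitting in the Centre and in the Tails

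We now give the models of Theorem 1. Choose $\nu>m$ and $b'\in(1/r,b)$, and put $\theta'=1+k(b'-1/r)/s$. The only noise density is
$$
q(e)\propto\langle e\rangle^{-\nu-1}.
$$
The true edge functions are $f_i^0=\sum_{l\in\mathrm{pa}(i)}\sin x_l$. Label the nodes so that $d$ has no children in $D_0$.

For each $n$, choose integers $R$ and $1/h$ by one of two rules, using the same rule for all $n$:
$$
\begin{array}{lll}
\text{centre:}&R=1,&1/h=\lceil n^{1/(2s+k)}\rceil,\\[2pt]
\text{tail:}&R=\lceil n^{1/(\nu+\theta')}\rceil,&1/h=\lceil R^{(b'-1/r)/s}\rceil .
\end{array}
$$
Divide the box $T=[R,2R]\times[0,1]^{k-1}$ into $M=Rh^{-k}$ cubes $Q$ of side $h$. Fix a smooth nonzero function $0\le\xi\le1$ supported inside the unit cube, and let $\xi_Q$ be its rescaled copy on $Q$. With a small constant $c_0\in(0,1]$, set
$$
N=\max\{1,\ nR^{-\nu-1}h^k\},\qquad u=c_0N^{-1/2},
$$
$$
\mathcal F_n=\Big\{f_d^0+u\sum_Q\sigma_Q\xi_Q:\ \sigma_Q=\pm1\Big\},\qquad
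\mathcal F=\{0,f_1^0,\dots,f_d^0\}\cup\bigcup_{n\ge1}\mathcal F_n .
$$
Neither $\mathcal F$ nor $p^0$ depends on $n$. Under both rules,
$$
N\asymp nR^{-\nu-1}h^k,\qquad uh^{-s}R^{1/r-b'}\lesssim1. \tag{2}
$$
Each cube holds about $N$ observations, and choosing its sign gains a constant in total log-likelihood on average. The gain in score is therefore of order $M/n$. This is $n^{-2s/(2s+k)}$ under the centre rule and $n^{-\nu/(\nu+\theta')}$ under the tail rule.

### 4.2 Numerical Values

The table lists exponents $\tau$ for the least smoothness that NB allow, $s=d+1$.

| $d$ | $s$ | NB, sub-exponential case | Critical, under (A1)–(A6) | Critical, for large $m$ |
|---|---|---|---|---|
| 2 | 3 | 3/8 | 2/3 | 6/7 |
| 3 | 4 | 4/11 | 2/3 | 4/5 |
| 4 | 5 | 5/14 | 5/8 | 10/13 |
| 10 | 11 | 11/32 | 11/20 | 22/31 |

## 5 Conclusions

The penalty $1/\log n$ in NB's theorem can be replaced by $n^{-\kappa^*}$ with no further assumption, and by no smaller power of $n$. Under their assumptions the obstacle lies in the tails. It is present even when the noise density is known.

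The results concern exact likelihood maximization with a deterministic penalty. They do not cover NB's three-step implementation, and they do not limit methods that score on held-out data. For fixed parameters we have identified the critical exponent, but not the logarithmic factors at that exponent.

## Appendix A: Inconsistency Proof

Throughout, $c$, $C$ and the constants in $\lesssim$ may depend on the model, but not on $n$ or on the member of the class under consideration.

**Proof of Theorem 1.** We use the class of Section 4.1 and write $\ell=\log q$.

*Smoothness.* Every derivative of $\ell$ of positive order is $O(\langle e\rangle^{-1})$, and $\mathcal F$ is uniformly bounded. Let $f\in\mathcal F_n$ and $L(w,y)=\ell(y-f(w))$. Then $|L|\lesssim1+\log\langle y\rangle$. Since $u,h\le1$, the chain rule gives
$$
|\partial^\alpha L(w,y)|\lesssim1+uh^{-s}\,\mathbf 1_T(w)\,\langle y\rangle^{-1},\qquad1\le|\alpha|\le s .
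$$
The logarithmic and constant terms have finite weighted norm because $b>d/r$. For $w\in T$ we have $\langle(w,y)\rangle^{-b}\le R^{-b'}\langle y\rangle^{b'-b}$. The last term therefore has weighted norm $\lesssim uh^{-s}R^{1/r-b'}$, which is bounded by (2). The other members of $\mathcal F$ have bounded derivatives. This proves (B2).

*Moments.* Every $p\in\mathcal P_D$ lies within constant factors of $\prod_i\langle x_i\rangle^{-\nu-1}$, and $\langle x\rangle\le\prod_i\langle x_i\rangle$. This gives (B3), (A5) and uniform sub-exponential tails for $\log p(X)$. It also gives $\|p\langle\cdot\rangle^{\gamma+b}\|_{L^r}<\infty$ whenever $\gamma+b<\nu+1-1/r$. Such a $\gamma>s-d/r$ exists if $m\ge b+s-1-k/r$.

*Closedness.* Each $\mathcal F_n$ is finite, and its members tend locally uniformly to $f_d^0$ as $n\to\infty$. So $\mathcal F$ is compact under locally uniform convergence. By Scheffé's lemma each $\mathcal P_D$ is compact in total variation, and Pinsker's inequality gives (B4).

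*Identifiability.* We use a variant of the equal-variance argument of Peters and Bühlmann (2014). Suppose a density has two representations, with edge functions $(f_i)$ and $(f_i')$ and possibly different DAGs. Let $\epsilon'$ be the noise of the second.

Proceed along a topological order of the first DAG. Let $A$ be the set of predecessors of $i$, and assume $f_l'=f_l$ for $l\in A$. Then $X_A$ is a function of $\epsilon_A'$, so $\epsilon_i'$ is independent of $(X_A,f_i'(X_{-i}))$. Computing the conditional density of $X_i$ in two ways gives, almost surely and for all $y$,
$$
q(y-f_i(X_A))=\mathbb E\big[q(y-f_i'(X_{-i}))\mid X_A\big].
$$
Take $y=f_i(X_A)$. Since $q$ has a unique maximum at zero, $f_i'=f_i$ almost surely, and hence everywhere by continuity. Thus every density in the class determines its edge functions. Each $f_i^0$ depends on all parents of $i$, so (A1), (A2) and (B1) hold.

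*Small graphs.* Every member of $\mathcal F_n$ depends on all $k$ arguments. If no node of $D$ has $k$ parents, then $\mathcal P_D$ is finite. Likelihood ratios have mean one, so Markov's inequality gives $nG_n(D)\le O_P(1)$.

*A large graph.* Let $D_1$ be $D_0$ with all missing edges into node $d$ added. Write $W=X_{-d}$ and $\epsilon=\epsilon_d$, with superscripts indexing the observations, and put
$$
Z_Q=\sum_{j=1}^n\ell'(\epsilon^j)\,\xi_Q(W^j).
$$
Choose $\sigma_Q$ so that $-\sigma_QZ_Q=|Z_Q|$. Taylor's theorem gives
$$
nG_n(D_1)\ge H:=u\sum_Q|Z_Q|-\|\ell''\|_\infty\,u^2\,\#\{j:W^j\in T\}.
$$
On $T$ the density of $W$ is of order $R^{-\nu-1}$. The summands of $Z_Q$ are bounded and centred, so $\mathbb EZ_Q^2\asymp N$ and $\mathbb EZ_Q^4\lesssim N^2$. By Hölder's inequality,
$$
\mathbb E|Z_Q|\ge(\mathbb EZ_Q^2)^{3/2}(\mathbb EZ_Q^4)^{-1/2}\gtrsim\sqrt N .
$$
Also $n\mathbb P(W\in T)\asymp MN$. Hence $\mathbb EH\ge(cc_0-Cc_0^2)M$, where $c$ and $C$ do not depend on $c_0$. Fix $c_0$ so that the bracket is positive.

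Replacing one observation changes $H$ by $O(u)$, and changes it only if the old or the new value of $W^j$ lies in $T$. The Efron–Stein inequality gives $\operatorname{var}H\lesssim u^2MN\lesssim M$. As $M\to\infty$, Chebyshev's inequality yields $G_n(D_1)\ge c'M/n$ with probability tending to one, for some $c'>0$.

So, with probability tending to one, $D_1$ beats every graph that has no node with $k$ parents, for all $a_n\le c'M/(d^2n)$. If $\kappa=2s/(2s+k)$, use the centre rule. Otherwise use the tail rule, with $\nu$ and $b'$ so close to $m$ and $b$ that $\nu/(\nu+\theta')<\tau$. ∎

## Appendix B: Consistency Proof

We use three standard facts about Sobolev spaces. For the first see Adams and Fournier (2003), and for the others Birman and Solomyak (1967).

**(S1)** On a unit cube in $\mathbb R^j$, the space $W^s_r$ embeds continuously in $C^{s-j}$ for integers $s\ge j$.

**(S2)** Let $sr>k$. On a cube $Q\subset\mathbb R^k$ of side $h$, every continuous $v\in W_r^s(Q)$ is uniformly within $Ch^{s-k/r}\|\nabla^sv\|_{L^r(Q)}$ of a polynomial of degree less than $s$.

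**(S3)** If $sr>1$, the unit ball of $W^s_r([-1,1])$ has entropy $O(\eta^{-1/s})$ at radius $\eta$ in the supremum norm.

The first lemma collects the pointwise consequences of (B2). We write $x_-=\max(-x,0)$ and $x_+=\max(x,0)$.

**Lemma 1.** *Let $q=e^\ell\in\mathcal P^\epsilon$, $f\in\mathcal F$ and $L(w,y)=\ell(y-f(w))$. Then:*

1. *$|\ell|+|\ell'|+|\ell''|\lesssim\langle\cdot\rangle^b$ and $\|\langle\cdot\rangle^{-b}\ell^{(s)}\|_{L^r(\mathbb R)}\lesssim1$.*
2. *$|L|+|\nabla L|\lesssim\langle\cdot\rangle^b$ and $\|\langle\cdot\rangle^{-b}\nabla_w^sL\|_{L^r(\mathbb R^d)}\lesssim1$.*
3. *For $e=y-f(w)$, we have $q(e)\lesssim\min\{\langle e\rangle,\langle(w,y)\rangle\}^b\int_{e-1}^{e+1}q$.*
4. *$|\ell'(e)|\lesssim\langle e\rangle^{b/2}\big(1+\log\langle e\rangle+\ell(e)_-\big)$.*

*Proof.* The function $\sum_i\ell(x_i)$ is a log-density for the empty graph. By (S1) it is $O(\langle x\rangle^b)$, and evaluating it on the diagonal bounds $\ell$. Differentiating in $x_1$ and restricting the other coordinates to a unit cube bounds the weighted norms of $\ell',\dots,\ell^{(s)}$. As $s\ge3$, (S1) in one dimension gives part 1.

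The function $L(w,y)-\ell(y)$ is the difference of two log-densities: one with edge function $f$ at a single node, and one for the empty graph. Part 2 follows from (B2) and (S1).

By parts 1 and 2, $\ell$ varies by $O(1)$ within distance $\min\{\langle e\rangle,\langle(w,y)\rangle\}^{-b}$ of $e$. This gives part 3, and in particular $\ell(e)\le C+b\log\langle e\rangle$.

Finally, a Taylor step of length $\delta=\langle e\rangle^{-b/2}$ in the direction of increase gives
$$
\ell(e)+\delta|\ell'(e)|-C\le C+b\log\langle e\rangle,
$$
which proves part 4. ∎

The next lemma will show that edge functions are rarely steep. It uses the classical principle that a function with a spectral gap must oscillate (see Eremenko and Novikov, 2004).

**Lemma 2.** *Let $\ell$ be continuous, of polynomial growth, and not a polynomial. There are $\mu\in C_c^\infty(\mathbb R)$ and $t_0<\dots<t_s$ such that*
$$
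(-1)^j\int\ell(y-t_j)\mu(y)\,dy\ge1,\qquad j=0,\dots,s.
$$

*Proof.* The Fourier transform of $\ell$ is not supported in $\{0\}$. So there is a real Schwartz function $\mu$, whose Fourier transform vanishes near zero, such that $\Gamma(t)=\int\ell(y-t)\mu(y)\,dy$ is not identically zero.

Suppose $\Gamma$ changes sign finitely often. Then $\pi\Gamma\ge0$ for some nonzero polynomial $\pi$, and the Fourier transform of $\pi\Gamma$ vanishes near zero. Let $\omega=|\hat v|^2$, where $v\ne0$ is smooth with sufficiently small support. Then $\int\pi\Gamma\omega=0$. Since $\omega>0$ almost everywhere, $\Gamma=0$, a contradiction.

Hence $\Gamma$ alternates in sign at some $s+1$ points. Cutting $\mu$ off far from the origin preserves these signs, and multiplying by a constant completes the proof. ∎

**Reduction to one node.** Fix $D\supseteq D_0$, a topological order of $D$, and a node $i$. Write $Y=X_i$. Let $W\in\mathbb R^k$ be $X_{-i}$ with the coordinates that come after $i$ replaced by independent standard normal variables. No edge function allowed at $i$ uses these coordinates. Then
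$$
Y=f^0(W)+\epsilon,
$$
where $\epsilon$ is independent of $W$ and has density $q^0=e^{\ell^0}$.

The vector $W$ itself follows an additive noise model. Its residuals are $e_l(w)=w_l-f_l^0(w)$, with $f_l^0=0$ at the replaced coordinates. The map $w\mapsto(e_l(w))_l$ is a composition of shears, so it preserves volume. Define
$$
V(w)=\max\Big\{\langle w\rangle,\ |f^0(w)|,\ \prod_l\langle e_l(w)\rangle\Big\},\qquad T_R=\{w:V(w)\le R\}.
$$
If a sum of two independent variables has $m$ moments, so does each summand. The residuals are independent, so (B3) gives
$$
\mathbb E\langle\epsilon\rangle^m<\infty,\qquad\mathbb EV(W)^m<\infty .
$$
By Lemma 1(3), $q^0(e)\lesssim\langle e\rangle^{b-m}$.

Given $R\ge1$, a large constant $C_0$ and a function $L$ as in Lemma 1, put $I=[-C_0R,C_0R]$ and
$$
\mathcal E(Q)=\int_Q\int_I|\nabla_w^sL|^r\,dy\,dw .
$$
For disjoint cubes within bounded distance of $T_R$, Lemma 1(2) gives
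$$
\sum_Q\mathcal E(Q)\lesssim R^{br}. \tag{3}
$$
Suppose $Q$ has side $h$, and points $w_j\in Q$ and weights $\lambda_j$ satisfy $\sum_j\lambda_j\pi(w_j)=0$ for every polynomial $\pi$ of degree less than $s$. Applying (S2) for almost every $y$ gives
$$
\Big\|\sum_j\lambda_jL(w_j,\cdot)\Big\|_{L^r(I)}\lesssim\big(h^{sr-k}\mathcal E(Q)\big)^{1/r}\sum_j|\lambda_j| . \tag{4}
$$

The set $T_R$ has volume at most about $R$. Small volume is not enough, since a thin set can still meet every small cube in a large ball. The following lemma excludes this.

**Lemma 3.** *Suppose some density in $\mathcal P^\epsilon$ has a non-polynomial logarithm $\ell^*$. For $R\ge1$ and dyadic $h\le1$, the number of dyadic cubes of side $h$ that meet $T_R$ is*
$$
\lesssim R\log^{k-1}(2R)\,h^{-k}+R^{br}h^{sr-k}.
$$

*Proof.* Apply Lemma 2 to $\ell^*$. In each such cube $Q$, pick $w^*\in Q\cap T_R$. Call $Q$ *steep* if $|f_l^0(w)-f_l^0(w^*)|>t_s-t_0$ for some $l$ and some $w\in Q$.

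On a cube that is not steep, all residuals vary by $O(1)$. The cube therefore lies in $\{\prod_l\langle e_l(w)\rangle\le CR\}$. This set has volume $\lesssim R\log^{k-1}(2R)$, which gives the first term.

Now let $Q$ be steep for the index $l$, and put $L(w,y)=\ell^*(y-f_l^0(w))$. Up to a permutation of coordinates this is a function of the kind in Lemma 1, because $f_l^0$ depends on neither $x_l$ nor $x_i$. We have $|f_l^0(w^*)|\le2R$. By the intermediate value theorem there are a number $z=O(R)$ and points $w_0,\dots,w_s$, in order along a segment in $Q$, with $f_l^0(w_j)=z+t_j$.

Let $\lambda_j$ be the weights of the $s$th divided difference along this segment, normalized by $\sum_j|\lambda_j|=1$. They alternate in sign, so
$$
\Big|\int\sum_j\lambda_jL(w_j,y)\,\mu(y-z)\,dy\Big|\ge1 .
$$
For large $C_0$ the integrand is supported in $I$. Hölder's inequality and (4) give $\mathcal E(Q)\gtrsim h^{k-sr}$. By (3) there are $\lesssim R^{br}h^{sr-k}$ such cubes. ∎

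We next bound the entropy of $\mathcal F$ on a sample. We combine the adaptive partitions of Birman and Solomyak (1967) with sample compression (Littlestone and Warmuth, 1986): on each cube, a function is described by its values at a bounded number of sample points.

**Lemma 4.** *Fix $C_1\ge1$. Let $n\ge2$, $1\le R\le2n$ and $1/n\le\eta\le1$, and let $S\subset T_R$ have at most $n$ points. Under the hypothesis of Lemma 3, $\mathcal F$ can be divided into*
$$
\exp\big(CR^\theta\eta^{-k/s}\log^kn\big)
$$
*groups with the following property. If $f$ and $\tilde f$ are in the same group, then $|f(w)-\tilde f(w)|\le\eta$ at every $w\in S$ with $\min\{|f(w)|,|\tilde f(w)|\}\le C_1R$. Without the hypothesis of Lemma 3, the same holds with $\theta+k$ in place of $\theta$.*

*Proof.* Since $\ell^0\to-\infty$ at infinity, its maximizers form a compact set inside some interval $(-A_0,A_0)$. We claim that
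$$
\|\ell^0-\ell^0(\cdot-t)\|_{L^r(-A_0,A_0)}\gtrsim\min(1,|t|)\qquad(t\in\mathbb R). \tag{5}
$$
The left side is continuous in $t$. If it vanishes, a shift by $-t$ maps the set of maximizers into itself, so $t=0$. It tends to infinity as $|t|\to\infty$. Its ratio to $|t|$ tends to $\|(\ell^0)'\|_{L^r(-A_0,A_0)}>0$ as $t\to0$. This proves (5).

Take $C_0\ge C_1+A_0$ and $\eta'=c\eta$ with $c$ small. For $f\in\mathcal F$, put $L(w,y)=\ell^0(y-f(w))$. Choose a dyadic $h\le1$ with $h\asymp(\eta R^{1/r-b})^{1/s}$.

Start from the dyadic cubes of side $h$ that meet $T_R$. Repeatedly split a cube into its $2^k$ children whenever
$$
(\text{side of }Q)^{sr-k}\,\mathcal E(Q)>(\eta')^r.
$$
By (3), the number of split cubes of side $2^{-j}h$ is $\lesssim R^{br}\eta^{-r}(2^{-j}h)^{sr-k}$. Summing over $j$ gives $\lesssim Rh^{-k}$. Together with Lemma 3, the total number of cubes is
$$
\lesssim Rh^{-k}\log^{k-1}(2R)\lesssim R^\theta\eta^{-k/s}\log^{k-1}n .
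$$
Without Lemma 3, use the trivial bound $C(R/h)^k$ for the number of initial cubes.

In each final cube, consider the points $w\in S$ with $|f(w)|\le C_1R$, and their vectors of monomials $v(w)=(w^\alpha)_{|\alpha|<s}$. Among these vectors choose a basis $v(w_1),\dots,v(w_J)$ of their span with maximal volume. Here $J=O(1)$. By Cramer's rule, each of the points satisfies
$$
v(w)=\sum_j\lambda_jv(w_j),\qquad|\lambda_j|\le1. \tag{6}
$$
Record the partition, the chosen points, and the values $f(w_j)$ to accuracy $\eta'R^{-b-1}$. This takes $O(\log n)$ bits per cube. Group together the functions with the same record.

Let $f$ and $\tilde f$ share a record, and let $w\in S$ satisfy $|f(w)|\le C_1R$. Apply (4), with the relation (6), to both $L$ and $\tilde L$. By Lemma 1(1) and the recorded values, $\|L(w_j,\cdot)-\tilde L(w_j,\cdot)\|_{L^r(I)}\lesssim\eta'$. Hence
$$
\|\ell^0(\cdot-f(w))-\ell^0(\cdot-\tilde f(w))\|_{L^r(I)}\lesssim\eta' .
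$$
The interval $I$ contains $f(w)+(-A_0,A_0)$. For small $c$, (5) gives $|f(w)-\tilde f(w)|\le\eta$. The case $|\tilde f(w)|\le C_1R$ is symmetric. ∎

The last lemma is a version of the offset symmetrization bound of Liang et al. (2015).

**Lemma 5.** *Fix $c>0$ and $0<\alpha<2$. Let $\mathcal G\ni0$ be a countable class of functions bounded by $U\ge1$. Let $PF^2\le U^2$ and $1\le A\le n$. Suppose that, for every sample of size $n$ and every $\eta\in[1/n,1]$, some set of at most $\exp(A\eta^{-\alpha})$ members of $\mathcal G$ approximates each $g\in\mathcal G$ to within $\eta F$ at all sample points. Then*
$$
\mathbb E\sup_{g\in\mathcal G}\{(P_n-P)g-cPg^2\}\lesssim U^2(A/n)^{2/(2+\alpha)} .
$$

*Proof.* Put $\lambda=\min(c/2,1/U)$ and $g^*=g+\lambda g^2$. Then $|g^*|\le2|g|$ and $|g_1^*-g_2^*|\le3|g_1-g_2|$. Moreover,
$$
(P_n-P)g-cPg^2\le(P_n-P)g^*-\lambda(P_n+P)g^2 .
$$
Introducing an independent second sample and independent random signs $\sigma_j$ bounds the expected supremum by
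$$
2\,\mathbb E\sup_gP_n\{\sigma g^*-\tfrac\lambda4(g^*)^2\}.
$$
Condition on the sample. Let $\delta=(A/n)^{1/(2+\alpha)}$, and let $g_\delta$ approximate $g$ at scale $\delta$. At the sample points, $(g^*)^2\ge\frac12(g_\delta^*)^2-9\delta^2F^2$.

The inequality $\mathbb Ee^{t\sigma-t^2/2}\le1$ gives
$$
\mathbb E_\sigma\max_{g_\delta}P_n\{\sigma g_\delta^*-\tfrac\lambda8(g_\delta^*)^2\}\le\frac{4A\delta^{-\alpha}}{\lambda n}\lesssim U\delta^2 .
$$
Chaining over the dyadic scales between $\delta$ and $1/n$ gives
$$
\mathbb E_\sigma\sup_gP_n\,\sigma(g^*-g_\delta^*)\lesssim(P_nF^2)^{1/2}\Big(\sqrt{A/n}\,\delta^{1-\alpha/2}+\frac1n\Big)\lesssim(P_nF^2)^{1/2}\delta^2 .
$$
The remaining term is $O(\delta^2P_nF^2)$. Taking expectations completes the proof. ∎

**Proof of Theorem 2.** The log-likelihood ratio is a sum over the nodes. For the first claim it therefore suffices to bound $\sup P_n\psi$ at the fixed node, where
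$$
\psi=\ell(Y-f(W))-\ell^0(\epsilon),
$$
$q=e^\ell$ ranges over $\mathcal P^\epsilon$, and $f$ ranges over the allowed edge functions. These functions are continuous in $(W,Y)$, so we may restrict to a countable family that is dense under locally uniform convergence. Until Step 5 we assume the hypothesis of Lemma 3.

*Step 1: localizing the noise density.* Write $\mathsf H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$ and $\mathsf H_q=\inf_t\mathsf H(q(\cdot+t),q^0)$. Since Kullback–Leibler divergence dominates $\mathsf H^2$, we have $P\psi\le-\mathsf H_q^2$.

By Lemma 1(2) and (B3), the functions $\psi$ are locally equi-Lipschitz and have an integrable envelope. They therefore satisfy a uniform law of large numbers. For any fixed $\delta_0>0$, with probability tending to one, all pairs with $\mathsf H_q>\delta_0$ have $P_n\psi<0$. We discard these pairs.

Lemma 1(1) gives $\int_{-1}^1q\gtrsim1$, whereas a distant translate of $q^0$ has little mass on $[-1,1]$. So for small $\delta_0$ the infimum defining $\mathsf H_q$ is attained at some $t_q=O(1)$. Put
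$$
\bar q=e^{\bar\ell}=q(\cdot+t_q),\qquad\Delta=f(W)+t_q-f^0(W).
$$
Then $\psi=\bar\ell(\epsilon-\Delta)-\ell^0(\epsilon)$, and $\bar\ell$ obeys the bounds of Lemma 1.

*Step 2: a majorant that ignores large values of $\Delta$.* Write $Z=(W,Y)$. We have $\int_{e-1}^{e+1}\bar q\lesssim\langle e\rangle^{-m}+\mathsf H_q^2$. Lemma 1(3) then gives a constant $C_2\ge1$ with
$$
\bar q(\epsilon-\Delta)\le C_2\langle\epsilon-\Delta\rangle^{b-m}+C_2\langle Z\rangle^b\mathsf H_q^2 . \tag{7}
$$
Let $B=1+\log\langle\epsilon\rangle+|\ell^0(\epsilon)|$. It has a finite exponential moment. Indeed $q^0$ is bounded, and $\int(q^0)^{1-t}<\infty$ for small $t>0$ by Hölder's inequality and the moment bound.

For $K>0$, put $\zeta=C_2\langle K/2\rangle^{b-m}$ and
$$
\Lambda=\log\big(2\zeta+C_2\mathbf 1\{|\epsilon|>K/2\}\big)-\ell^0(\epsilon).
$$
Since $m>b$, we can fix $K$ so large that $P\Lambda\le-1$. On $\{|\Delta|\ge K\}$, (7) implies
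$$
\psi\le\Lambda+\log\max\{1,\ C_2\langle Z\rangle^b\mathsf H_q^2/\zeta\}\le\Lambda+C\langle Z\rangle^m\mathsf H_q^{2m/b}.
$$

For small $\Delta$ we use the usual device of averaging a density with the true one (van de Geer, 2000). Let $\phi(x)=2\log\{(1+e^x)/2\}$, so that $\phi(x)\ge x$. With $\chi(t)=\min\{1,(|t|-K)_+\}$, define
$$
g=(1-\chi(\Delta))\,\phi(\psi)+\chi(\Delta)\,\Lambda .
$$
Then, everywhere,
$$
\psi\le g+C\langle Z\rangle^m\mathsf H_q^{2m/b}. \tag{8}
$$

We have $|g|\lesssim B$, and $g=\Lambda$ when $|\Delta|\ge K+1$. For $|\Delta|\le K+1$, Lemma 1(4) gives $|\bar\ell'(\epsilon-\Delta)|\lesssim\langle\epsilon\rangle^{b/2}(B+\psi_-)$, while $0\le\phi'(\psi)\le2e^{-\psi_-}$. Therefore
$$
g\text{ is Lipschitz in }\Delta\text{ with constant }C\langle\epsilon\rangle^{b/2}B. \tag{9}
$$

*Step 3: negative drift.* For $z=e^{x/2}$, elementary calculus gives
$$
|\phi(x)|\le2|z-1|,\qquad\phi(x)\le z^2-1-c(z-1)^2 .
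$$
Apply this with $x=\psi$. Given $W$, the mean of $z^2$ is one, and the mean of $(z-1)^2$ is $\mathsf H^2(\bar q(\cdot-\Delta),q^0)\ge\mathsf H_q^2$. Also $\Lambda$ is independent of $W$, with $P\Lambda\le-1$ and $P\Lambda^2<\infty$. Conditioning on $W$ and using convexity of the square, we obtain
$$
Pg\le-c_1(Pg^2+\mathsf H_q^2),
$$
with $c_1>0$ independent of all sufficiently small $\delta_0$.

Since $2m/b>2$, we can choose $\delta_0$ so that, with probability tending to one, the sample mean of the last term in (8) is at most $c_1\mathsf H_q^2$ for all remaining pairs. On that event,
$$
P_n\psi\le(P_n-P)g-c_1Pg^2 . \tag{10}
$$

*Step 4: entropy.* Write $V=V(W)$, and put $R=n^{\kappa/m}\le n$. Let
$$
\Omega=\{V\le R,\ \langle\epsilon\rangle\le R,\ B\le C_3\log n\}.
$$
For large $C_3$ we have $P(B\mathbf 1_{\Omega^c})\lesssim n^{-\kappa}\log n$. We may therefore replace $g$ by $g\mathbf 1_\Omega$ in (10), at a uniform cost of $O_P(n^{-\kappa}\log n)$.

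Fix a sample and $\eta\in[1/n,1]$. Record $t_q$ to accuracy $1/n$. For each $\rho\in\{1,2,4,\dots\}$ with $\rho\le2R$ and $\eta_\rho:=\eta\rho^{m/2}\le1$, record two further items.

- The group of $f$ in Lemma 4, with radius $\rho$, accuracy $\eta_\rho$, and the sample points in $T_\rho$. Here $C_1$ is so large that $|f|>C_1\rho$ implies $|\Delta|\ge K+1$ on $T_\rho$.
- The function $\bar\ell$ on $[-\rho-K-1,\rho+K+1]$, to uniform accuracy $\eta_\rho$. After rescaling this interval to $[-1,1]$, its Sobolev norm is $\lesssim\rho^{b+s-1/r}$. By (S3) the entropy is $\lesssim\rho^{1+(b-1/r)/s}\eta_\rho^{-1/s}\le\rho^\theta\eta_\rho^{-k/s}$.

Summing over $\rho$, the logarithm of the number of records is at most $A\eta^{-k/s}$, where
$$
A=C\,R^{(\theta-mk/(2s))_+}\log^dn .
$$
If two pairs have the same record, then at all sample points
$$
|g-\tilde g|\mathbf 1_\Omega\le\eta F,\qquad F=C\log n\,\big(\langle\epsilon\rangle^{b/2}V^{m/2}+\langle\epsilon\rangle^{m/2}\big).
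$$
To see this, first change $\Delta$, using (9) and the radius with $\rho/2<V\le\rho$. Then change $\bar\ell$, using $\phi'\le2$ and the radius with $\rho/2<\langle\epsilon\rangle\le\rho$. If the relevant $\eta_\rho$ exceeds one, the bound $|g|\lesssim B$ suffices.

As $V$ and $\epsilon$ are independent, $PF^2\lesssim\log^2n$. By (1) and the choice of $R$,
$$
\big(R^{(\theta-mk/(2s))_+}/n\big)^{2s/(2s+k)}=n^{-\kappa}.
$$
Apply Lemma 5 with $\alpha=k/s$ and $U=C\log n$. Markov's inequality then gives $\sup P_n\psi=O_P(n^{-\kappa}\log^{d+2}n)$.

*Step 5: polynomial log-densities.* Suppose every density in $\mathcal P^\epsilon$ has a polynomial logarithm. Each such polynomial has positive even degree and a negative leading coefficient, so the noise has all moments. Lemma 1(2) gives $|\ell(-f(w))|\lesssim\langle w\rangle^b$, so edge functions grow at most polynomially. Hence $X$ has all moments.

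Run Steps 1–4 with $\theta+k$ in place of $\theta$ and with $m$ sufficiently large. This gives the exponent $2s/(2s+k)\ge\kappa$, and proves the first claim.

*Step 6: selecting the graph.* If $D\supsetneq D_0$, then $S_n(D)-S_n(D_0)\le G_n(D)-a_n$. This is negative with probability tending to one.

If $D\not\supseteq D_0$, then (B1) and (B4) give $\inf_{p\in\mathcal P_D}D_{\rm KL}(p^0\|p)>0$. The uniform law of large numbers applies as in Step 1, so $G_n(D)$ tends to a negative constant. Since $G_n(D_0)\ge0$ and $a_n\to0$, this graph also loses. There are finitely many graphs, so $\hat D_n$ is consistent. ∎

**Proof of Corollary 3.** We first extract moments from (A4). Take the smallest of the finitely many values of $\gamma$, and put $m^*=\gamma+b-1+1/r$. Applied to the empty graph, (A4) gives $\|q\langle\cdot\rangle^{\gamma+b}\|_{L^r}<\infty$ for each noise density. By Hölder's inequality, the noise has all moments of order below $m^*$.

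The set of $x$ whose true residuals satisfy $\prod_i\langle e_i(x)\rangle\le R$ has volume $\lesssim R\log^{d-1}(2R)$. A second use of Hölder's inequality gives
$$
\mathbb P(\langle X\rangle>R)\le\mathbb P\Big(\prod_i\langle\epsilon_i\rangle>R\Big)+CR^{-\gamma-b}\big(R\log^{d-1}(2R)\big)^{1-1/r}.
$$
So $X$ also has all moments of order below $m^*$. Thus (B3) holds for some
$$
m>m_0:=b+s-1-k/r\ge b+1 .
$$
The $L^1$ version of (A4) gives this directly, since $b+s-d/r\ge m_0$.

For $k\ge2$, the inequality $\theta/m_0\le k/s$ is equivalent to $s(k-1)/k\ge1+(k-1)/r$. It holds because $s\ge k+2$ makes the left side at least $k$. For $k=1$ we have $\theta=(m_0+1)/s$ and $m_0>s-1$, so $\theta/m_0<1/(s-1)$. In both cases $\kappa>\kappa^*$, and Theorem 2 gives consistency for every $\tau\le\kappa^*$.

Conversely, let $\tau>\kappa^*$, and apply Theorem 1 with $m=m_0$, so that (A1)–(A6) all hold.

- For $d\ge3$, let $b\to\infty$. Then $\theta/m\to k/s$. The same limit holds for $m=b+s$, which covers the $L^1$ version of (A4).
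- For $d=2$, take $b=3/r$ and let $r\to\infty$ through the integers. Then $\theta/m\to1/(s-1)$.

In both cases $\kappa\to\kappa^*$. Hence $\kappa<\tau$ for suitable parameters, and the estimator is inconsistent.

Finally, $\kappa^*>1/2$ always, while $\kappa^*(d+1,d)=(d+1)/(2d)$ for $d\ge3$, which tends to $1/2$ as $d\to\infty$. ∎
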